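\documentclass{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The size of empirical geodesic graphs]{The maximum size of empirical geodesic graphs and a transition at $\alpha=-3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{geodesic graph, power-weighted shortest path, Gabriel graph, minimal spanning tree, extremal graph theory}

\begin{abstract}
The empirical geodesic graph of Kobayashi and Wynn is the union of the shortest paths between data points, after each Euclidean edge length has been raised to the power $1-\alpha$. For fixed data without ties, it shrinks to the minimal spanning tree as $\alpha\to-\infty$. We ask how much sparsity a given $\alpha<0$ guarantees. For fixed $d\geq2$, the largest possible number of edges on $n$ points of $\R^d$ is shown to be $(1-1/r+o(1))n^2/2$. Here $r=\lfloor d/2\rfloor$ for $\alpha\leq-3$, $r=\lceil d/2\rceil$ for $-3<\alpha<-1$, $r$ is the largest integer with $r+\log_2r\leq d$ for $\alpha=-1$, and $r=2^{d-1}$ for $\alpha$ slightly above $-1$. On the rest of $(-1,0)$, apart from a discrete set, $r$ is identified with a clique number in dimension $d-1$. In three dimensions the graph can have $\lfloor n^2/4\rfloor$ edges for every $\alpha\in(-3,0)$, but has $O(n^{3/2})$ edges for $\alpha\leq-3$. The case $\alpha=-1$ also gives the maximum edge density of Gabriel graphs in every dimension.
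\end{abstract}
\maketitle

\section{Introduction}

\cite{KW} propose tuning the metric of a data set in order to control its geometry. One of their parameters, $\alpha$, gives the edge between data points $x$ and $y$ the length $|x-y|^{1-\alpha}$. The edges used by shortest paths form the geodesic graph $G^*_\alpha$. They prove that this graph loses edges as $\alpha$ decreases from zero and that, if the distances are distinct, it ends as the minimal spanning tree, a CAT(0) space.

The value of $\alpha$ at which the tree appears depends on the data. In applications they use values between $-5$ and $1$, and they suggest that a geodesic graph with few edges would speed up the computation. This raises the question of how far their theorems can be made quantitative: how many edges can survive at a given $\alpha$? We give an example first and then describe earlier work.

\subsection{Example}
Take $n/2$ points on each of the parabolas
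\begin{equation*}
x(\theta)=\Big(\frac{1-\theta^2}{2},\,\theta,\,0\Big),\qquad
y(\phi)=\Big(-\frac{1-\phi^2}{2},\,0,\,\phi\Big)
\end{equation*}
in $\R^3$, at parameter values $\delta,2\delta,\ldots,n\delta/2$. Then
\begin{equation*}
|x(\theta)-y(\phi)|^2=1+\tfrac14(\theta^2+\phi^2)^2.
\end{equation*}
A path can save at most $O(\delta^4)$ by moving along a parabola before crossing to the other one, and the move costs at least $\delta^{1-\alpha}$. Thus, for $\alpha>-3$ and small $\delta$, all $n^2/4$ crossing edges are geodesics.

It might be expected that better curves, or unevenly spaced points, would work beyond $-3$. We prove that nothing does: at $\alpha=-3$ every data set in $\R^3$ has $O(n^{3/2})$ geodesic edges. There is a transition at $-3$ in every odd dimension $d\geq3$, and there is another at $-1$ in every dimension $d\geq2$. Table \ref{tab} summarises the results.

\begin{table}[htb]
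\caption{As $n\to\infty$, the largest proportion of pairs that can be edges of $G^*_\alpha$ in $\R^d$ tends to $1-1/r$. The number $\epsilon_d>0$ depends only on $d$.}
\label{tab}
\small
\begin{tabular}{|c||c||r|r|r|r|r|r|}
\hline
Range of $\alpha$ & $r$ & $d=2$ & 3 & 4 & 5 & 6 & 9\\
\hline
$-1<\alpha<-1+\epsilon_d$ & $2^{d-1}$ & 2&4&8&16&32&256\\
$\alpha=-1$ & $\max\{r: r+\log_2r\leq d\}$ & 1&2&2&3&4&6\\
$-3<\alpha<-1$ & $\lceil d/2\rceil$ & 1&2&2&3&3&5\\
$\alpha\leq-3$ & $\lfloor d/2\rfloor$ & 1&1&2&2&3&4\\
\hline
\end{tabular}
\end{table}

Section \ref{sec:def} contains the definitions and the main theorem. The dense data sets are constructed in Section \ref{sec:lower}, and the matching upper bounds are proved in Section \ref{sec:upper}. Section \ref{sec:three} treats three dimensions, and Section \ref{sec:ex} gives examples. Four lemmas are proved in the appendices.

\subsection{Related earlier studies}

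Shortest paths with powered Euclidean lengths appear in first-passage percolation (\cite{HN}) and in data analysis, where their lengths are also called Fermat distances. For samples from a fixed, sufficiently regular density bounded above and below, all geodesics lie with high probability in a nearest neighbour graph with $O(n\log n)$ edges (\cite{GJS}, \cite{LMM}). Sparse graphs that approximate the distances are studied by \cite{CMS}. Our question concerns exact geodesics and arbitrary data.

The closest results concern proximity graphs. \cite{CEG} showed that a Gabriel graph in $\R^3$ can have a quadratic number of edges. Their example, two short arcs in perpendicular planes, is the prototype of the one above. In contrast, relative neighbourhood graphs in $\R^3$ have $O(n^{4/3})$ edges (\cite{AM}), as do graphs of bichromatic closest pairs (\cite{EdS}).

The general plan of our proof comes from \cite{Er}. He combined Lenz's configuration of orthogonal circles with the theorem of \cite{ErS} to show that the maximum number of unit distances in $\R^d$, $d\geq4$, is $(1-1/\lfloor d/2\rfloor+o(1))n^2/2$. Our lower bound for $\alpha\leq-3$ is Lenz's configuration. We also use the theorem of \cite{DG} on sets without obtuse angles, and the classical fact that a large set contains an almost straight angle (see \cite{EF}). \cite{LRW} applied the latter to embeddings of snowflaked metrics, which are the cliques of Section \ref{sec:def}.

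To our knowledge, the following features are new.
\begin{itemize}
\item The maximum edge density is determined for every $d\geq2$ and $\alpha\leq-1$, including the critical values $-1$ and $-3$.
\item The exact range of $\alpha$ that guarantees a subquadratic graph in $\R^3$ is found.
\item The case $\alpha=-1$ has its own extremal configuration, in which the points are spaced geometrically. It determines the maximum edge density of Gabriel graphs.
\end{itemize}

\section{Geodesic graphs, cliques and edge density}\label{sec:def}

Throughout, $p=1-\alpha>1$, the data form a finite set $X\subset\R^d$, and the initial graph is complete. The \emph{cost} of a path $x_0,\ldots,x_l$ in $X$ is $\sum_i|x_i-x_{i-1}|^p$.

\subsection{Two graphs}
\begin{defn}
A pair $xy$ is an edge of the geodesic graph $G_p(X)=G^*_\alpha$ if every path from $x$ to $y$ costs at least $|x-y|^p$. The edge is strict if every other path costs more. The pair is an edge of the two-step graph $H_p(X)$ if
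\begin{equation*}
|x-y|^p\leq|x-z|^p+|z-y|^p\quad\mbox{for all }z\in X.
\end{equation*}
\end{defn}

We have $G_p\subseteq H_p$, and $H_2$ is the Gabriel graph, defined by empty open balls. Both graphs decrease with $p$, because $\ell^p$ norms do. Deleting data points destroys no edge between the remaining points. Strict edges survive small perturbations of $X$. We construct strict edges of $G_p$ and prove upper bounds for $H_p$.

\subsection{Straight triples and cliques}
For a triple $(x^-,x,x^+)$ of distinct points, write
\begin{equation}\label{eq:triple}
s^\pm=|x^\pm-x|,\qquad e^\pm=\frac{x^\pm-x}{s^\pm},\qquad
\sigma=s^-+s^+,\qquad g=e^-+e^+.
\end{equation}
Note that $\ip{e^\pm}{g}=|g|^2/2$. The triple is \emph{$\epsilon$-straight} if $|g|\leq\epsilon$.

\begin{lem}\label{lem:select}
Given $d$, $t$ and $\epsilon\in(0,1)$, there is an $M$ such that any $M$ points of $\R^d$ contain
\begin{enumerate}
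\item an $\epsilon$-straight triple;
\item for any prescribed $\ell>0$, a set of $t$ points whose mutual distances are either all at most $\epsilon\ell$ or all at least $\ell/\epsilon$.
\end{enumerate}
\end{lem}
The standard proof is recalled in Appendix \ref{app:select}.

A set is a \emph{$p$-clique} if $|x-y|^p$ is a metric on it, that is, if its geodesic graph is complete. It is \emph{strict} if the triangle inequality is strict for all triples of distinct points. Let $\omega_m(p)$ be the largest size of a $p$-clique in $\R^m$, with $\omega_0(p)=1$.

\begin{lem}\label{lem:clique}
\begin{enumerate}
\item $\omega_m(p)$ is finite for $p>1$.
\item If $q>p$, every $q$-clique is a strict $p$-clique.
\item If $p\leq2$, then $\omega_v(p)\omega_w(p)\leq\omega_{v+w}(p)$.
\item $\omega_m(2)=2^m$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) In an $\epsilon$-straight triple with $s^+=1\geq s^-=s$, projection onto $e^+$ gives $|x^+-x^-|\geq1+(1-\epsilon^2/2)s$. If $p(1-\epsilon^2/2)>1$, it follows that $|x^+-x^-|^p>1+s\geq1+s^p$. Now use Lemma \ref{lem:select}(1).

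(2) The function $u\mapsto u^{p/q}$ is strictly subadditive on $(0,\infty)$.

(3) On the Cartesian product of two $p$-cliques, the $p$th power of the Euclidean distance is the $\ell^{2/p}$ product of the two metrics. This is a metric because $2/p\geq1$.

(4) A $2$-clique is a set with no angle larger than $\pi/2$. \cite{DG} proved that such a set in $\R^m$ has at most $2^m$ points, and the cube attains the bound.
\end{proof}

Thus $\omega_m$ is a non-increasing step function whose jumps form a discrete subset of $(1,\infty)$. We denote its right limit by $\omega_m(p+)$.

\subsection{The main theorem}
Let $E_d(n,\alpha)$ be the largest number of edges of $G^*_\alpha$ over all sets of $n$ points in $\R^d$.

\begin{thm}\label{thm:main}
Fix $d\geq2$ and $\alpha<0$. There is a positive integer $r=r(d,\alpha)$ such that
\begin{equation*}
E_d(n,\alpha)=\Big(1-\frac1r+o(1)\Big)\frac{n^2}{2}\qquad(n\to\infty).
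\end{equation*}
\begin{enumerate}
\item If $\alpha\leq-3$, then $r=\lfloor d/2\rfloor$.
\item If $-3<\alpha<-1$, then $r=\lceil d/2\rceil$.
\item If $\alpha=-1$, then $r$ is the largest integer with $r\leq2^{d-r}$.
\item If $-1<\alpha<0$, then $\omega_{d-1}(p+)\leq r\leq\omega_{d-1}(p)$. The two bounds agree outside a discrete set of values. For some $\epsilon_d>0$, both equal $2^{d-1}$ when $-1<\alpha<-1+\epsilon_d$.
\end{enumerate}
In (1)--(3), and in (4) when the bounds agree, the same formula holds for $H_p$, and it also holds if only data with distinct distances are allowed.
\end{thm}

\section{Dense geodesic graphs}\label{sec:lower}

Let $K_r(t)$ be the complete $r$-partite graph with $t$ vertices in each part. We call a step of a path \emph{inner} if it stays in a part and \emph{crossing} otherwise. In this section $r\geq2$ and $t$ are fixed, and a parameter $\delta$ tends to zero. Only paths without repeated vertices need be considered, so the number of steps is bounded.

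\subsection{Segments, parabolas and circles}
\begin{lem}\label{lem:blow}
Let $\{z_1,\ldots,z_r\}$ be a strict $p$-clique, and let $a>p$ and $c>0$. Suppose that $C_1,\ldots,C_r$ are sets of $t$ points, depending on $\delta$, such that distances within each $C_i$ are at least $c\delta$ and
\begin{equation*}
|x-y|=|z_i-z_j|+O(\delta^a)\qquad(x\in C_i,\ y\in C_j,\ i\neq j).
\end{equation*}
Then, for small $\delta$, every crossing pair is a strict edge of $G_p(\bigcup_iC_i)$.
\end{lem}
\begin{proof}
A direct step from $C_i$ to $C_j$ costs $|z_i-z_j|^p+O(\delta^a)$. By strictness, a path with two or more crossing steps exceeds this by an amount bounded away from zero. Any remaining competitor has one crossing step and at least one inner step. It exceeds the direct cost by at least $(c\delta)^p-O(\delta^a)>0$.
\end{proof}

\begin{thm}\label{thm:lower}
For every $t$, there is a set $X\subset\R^d$ whose strict geodesic edges contain $K_r(t)$, in each of the following cases:
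\begin{enumerate}
\item $p<2$ and $r\leq\omega_{d-1}(p+)$;
\item $p<4$ and $2r-1\leq d$;
\item $p$ is arbitrary and $2r\leq d$.
\end{enumerate}
\end{thm}
\begin{proof}
In each case we apply Lemma \ref{lem:blow} to $C_i=\{x_i(\theta):\theta=\delta,2\delta,\ldots,t\delta\}$.

(1) By Lemma \ref{lem:clique}(2), there is a strict $p$-clique $\{z_1,\ldots,z_r\}$ in $\R^{d-1}$. Put $x_i(\theta)=(z_i,\theta)$ and take $a=2$.

(2) Let $z_1,\ldots,z_r\in\R^{r-1}$ be the vertices of a regular simplex of side one centred at the origin. Let $u_1,\ldots,u_r$ be an orthonormal basis of an orthogonal copy of $\R^r$, and put
\begin{equation*}
x_i(\theta)=(1-\theta^2)z_i+\theta u_i.
\end{equation*}
For $i\neq j$ we have $\ip{z_i-z_j}{z_i}=1/2$. The quadratic terms therefore cancel, leaving
\begin{equation*}
|x_i(\theta)-x_j(\phi)|^2=1+|\theta^2z_i-\phi^2z_j|^2.
\end{equation*}
Take $a=4$.

(3) Let $x_i(\theta)$ trace circles of radius $1/\sqrt2$ about the origin in $r$ mutually orthogonal planes. All crossing distances equal one, so the $z_i$ can again be a regular simplex and $a$ is arbitrary.
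\end{proof}

\subsection{The case $\alpha=-1$}
When $p=2$, an inner step costs the same order as the quadratic terms above. Geometric spacing makes it unnecessary to cancel these terms, and the simplex can then be replaced by a cube.

\begin{thm}\label{thm:cube}
If $r\leq2^{d-r}$, then for every $t$ there is a set $X\subset\R^d$ such that the strict edges of $G_2(X)$ contain $K_r(t)$.
\end{thm}
\begin{proof}
Put $m=d-r\geq1$. Choose distinct $z_1,\ldots,z_r\in\{-\frac12,\frac12\}^m$ and an orthonormal basis $u_1,\ldots,u_r$ of the orthogonal complement of $\R^m$. The numbers $D_{ij}=|z_i-z_j|^2$ are Hamming distances. Let $C_i$ consist of the points
\begin{equation*}
x_i(\theta)=\Big(1-\frac{\theta^2}{2m}\Big)z_i+\theta u_i,
\qquad\theta\in\{(4m)^l\delta:1\leq l\leq t\}.
\end{equation*}
A crossing step costs
\begin{equation}\label{eq:cross}
|x_i(\theta)-x_j(\phi)|^2=D_{ij}+b_{ij}\theta^2+b_{ij}\phi^2+O(\delta^4),
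\qquad b_{ij}=1-\frac{D_{ij}}{2m}.
\end{equation}
An inner step from $\theta$ to $\theta'$ costs at least
\begin{equation}\label{eq:inner}
(\theta-\theta')^2\geq\kappa|\theta^2-\theta'^2|,\qquad\kappa=\frac{4m-1}{4m+1}.
\end{equation}
For $i\neq j$ we have $1/2\leq b_{ij}\leq1-1/(2m)<\kappa$.

Consider a path from $x_i(\theta)$ to $x_j(\phi)$ other than the direct step. The Hamming distances of its crossing steps sum to at least $D_{ij}$. If the sum is larger, it is larger by at least one, and the path costs more than \eqref{eq:cross} for small $\delta$. We may thus assume that the sum equals $D_{ij}$. Each crossing step then has coefficient at least $b_{ij}$.

Suppose that the path first leaves $C_i$ at $x_i(\theta')$. By \eqref{eq:inner}, the initial inner steps and the departure term of the first crossing step contribute at least
\begin{equation*}
b_{ij}|\theta^2-\theta'^2|+b_{ij}\theta'^2\geq b_{ij}\theta^2.
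\end{equation*}
There is a surplus of at least $(\kappa-b_{ij})\delta^2$ if an initial inner step is present. The same holds at the other end, with $\phi$ in place of $\theta$. If there are two or more crossing steps, the arrival term of the first gives a further surplus of at least $\delta^2/2$. All other terms of order $\delta^2$ are non-negative. At least one surplus occurs, and it dominates the $O(\delta^4)$ errors.
\end{proof}

\section{Multipartite subgraphs and dimension}\label{sec:upper}

We now show that a large $K_r(t)$ requires as many dimensions as these constructions use. The parts of an arbitrary $K_r(t)$ need not lie on smooth curves or have comparable sizes. We therefore work with just three points from each part.

\subsection{Neighbouring edges}
\begin{lem}\label{lem:local}
The edges of $H_p(X)$ have the following properties.
\begin{enumerate}
\item If two edges $xy$, $x'y$ meet at an angle tending to zero, then $|x-x'|/|x-y|\to0$, uniformly in $X$.
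\item If $xy$, $x'y$ are edges and $|x-x'|/|x-y|\to0$, then the angle between $x'-x$ and $y-x$ tends to $\pi/2$. This is uniform for $p$ in compact subsets of $(1,\infty)$.
\item Let $p\geq2$. For edges $xy$, $x'y$ of Euclidean length at least $L$,
\begin{equation}\label{eq:sphere}
\big||x'-y|^2-|x-y|^2\big|\leq L^{2-p}|x-x'|^p.
\end{equation}
For edges $xy$, $x'y'$ of Euclidean length at least $L$,
\begin{equation}\label{eq:mono}
\ip{x'-x}{y'-y}\geq-L^{2-p}\min(|x-x'|,|y-y'|)^p.
\end{equation}
If $xy'$, $x'y$ are also such edges, the absolute value of the inner product is at most $L^{2-p}\min(|x-x'|,|y-y'|)^p$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Let the lengths be $1$ and $s\leq1$, and let the angle be $\theta<1$. Then $|x-x'|\leq1-s+s\theta\leq1$. The two-step inequality gives $1\leq s^p+1-s+s\theta$, so $s^{p-1}\geq1-\theta$. Hence $s\to1$ and $|x-x'|\to0$.

(2) Let $|x-y|=1$ and $|x-x'|=s$, and call the angle $\psi$. Then $|x'-y|^p=1-ps\cos\psi+O(s^2)$. The two edge conditions say that this differs from $1$ by at most $s^p$.

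(3) We have $(1-u)^{2/p}\geq1-u$ for $0\leq u\leq1$. Thus, for an edge $xy$ of length at least $L$ and any data point $x'$,
\begin{equation*}
|x'-y|^2\geq|x-y|^2-L^{2-p}|x-x'|^p.
\end{equation*}
This gives \eqref{eq:sphere}. For \eqref{eq:mono}, use the identity
\begin{equation*}
2\ip{x'-x}{y'-y}=|x'-y|^2+|x-y'|^2-|x-y|^2-|x'-y'|^2,
\end{equation*}
and apply the preceding inequality to both edges, exchanging either their $x$ ends or their $y$ ends. The last assertion follows by interchanging $y$ and $y'$.
\end{proof}

\subsection{Limiting configurations}
Two positive sequences are \emph{separated} if the ratio of the smaller term to the larger tends to zero. We suppress the sequence index, and use the notation \eqref{eq:triple} with a subscript for each triple.

\begin{lem}\label{lem:triples}
Let $r\geq2$, and suppose that for every $t$ some $H_p(X)$ with $X\subset\R^d$ contains $K_r(t)$. Then there is a sequence of data sets containing disjoint triples $T_i=(x_i^-,x_i,x_i^+)$, $1\leq i\leq r$, in which points of different triples are always adjacent and, with $L_{ij}=|x_i-x_j|$,
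\begin{enumerate}
\item $|g_i|\to0$ and $s_i^+\geq s_i^-$;
\item $\sigma_i/L_{ij}\to0$ for $j\neq i$;
\item $\sigma_i$ is separated from $\sigma_j$ for $j\neq i$, and from $L_{jl}$ for all $j\neq l$.
\end{enumerate}
\end{lem}

The points $x_1,\ldots,x_r$ form a $p$-clique, but some of them may merge in the limit. The next lemma allows for this.

\begin{lem}\label{lem:limit}
Let $\{x_1,\ldots,x_r\}\subset\R^d$ be a sequence of $p$-cliques, where $p\to q\in(1,2]$. Suppose that each direction $(x_j-x_i)/|x_j-x_i|$ has a limit $\nu_{ij}$. If $\mathrm{span}\{\nu_{ij}:j\neq i\}$ has dimension at most $w$ for every $i$, then $r\leq\omega_w(q)$.
\end{lem}

These lemmas are proved in Appendices \ref{app:select} and \ref{app:limit}.

\subsection{The dimension bounds}
\begin{thm}\label{thm:upper}
Let $r\geq2$, and suppose that for every $t$ some $H_p(X)$ with $X\subset\R^d$ contains $K_r(t)$.
\begin{enumerate}
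\item If $p<2$, then $r\leq\omega_{d-1}(p)$.
\item If $p=2$, then $r\leq2^{d-r}$.
\item If $p>2$, then $2r\leq d+1$.
\item If $p\geq4$, then $2r\leq d$.
\end{enumerate}
\end{thm}
\begin{proof}
In (4) we may assume that $p=4$, since $H_p\subseteq H_4$. Take the triples of Lemma \ref{lem:triples}, and pass to a subsequence on which $e_i^+\to u_i$ and $(x_j-x_i)/L_{ij}\to\nu_{ij}$. Every distance between $T_i$ and $T_j$ is $(1+o(1))L_{ij}$. By Lemma \ref{lem:local}(2),
\begin{equation}\label{eq:perp}
u_i\perp\nu_{ij}\qquad(j\neq i).
\end{equation}

(1) By \eqref{eq:perp}, Lemma \ref{lem:limit} applies with $w=d-1$.

(2) For $p=2$, the last assertion of Lemma \ref{lem:local}(3) bounds the absolute cosine between the diagonals of a four-cycle by the ratio of the shorter diagonal to the longer. Apply this to the diagonals $x_ix_i^+$ and $x_jx_j^+$. Their lengths are separated, because $\sigma_i/2\leq s_i^+\leq\sigma_i$. Hence $u_i\perp u_j$. Applying it to $x_ix_i^+$ and $x_jx_l$, where $i,j,l$ are distinct, gives $u_i\perp\nu_{jl}$. Together with \eqref{eq:perp}, this places all the $\nu_{jl}$ in the orthogonal complement of $r$ orthonormal vectors. Lemma \ref{lem:limit} now gives $r\leq\omega_{d-r}(2)=2^{d-r}$.

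(3) Define affine functions on $\R^d$ by
\begin{align*}
A_i^\pm(y)&=\frac{|y-x_i^\pm|^2-|y-x_i|^2}{(s_i^\pm)^2},\\
B_i(y)&=\frac{s_i^-A_i^-(y)+s_i^+A_i^+(y)}{\sigma_i}
=1-\frac{2\ip{g_i}{y-x_i}}{\sigma_i}.
\end{align*}
By \eqref{eq:sphere}, their values on $T_j$, $j\neq i$, are $O((\sigma_i/L_{ij})^{p-2})$ and so tend to zero. On $T_i$,
\begin{equation*}
\begin{pmatrix}A_i^+(x_i)&A_i^+(x_i^+)\\ B_i(x_i)&B_i(x_i^+)\end{pmatrix}
=\begin{pmatrix}1&-1\\1&1-s_i^+|g_i|^2/\sigma_i\end{pmatrix}
\longrightarrow\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
\end{equation*}
The matrix of values of the $2r$ functions $A_i^+,B_i$ at the $2r$ points $x_j,x_j^+$ therefore tends to an invertible block diagonal matrix. The functions are eventually linearly independent. Since the affine functions on $\R^d$ form a space of dimension $d+1$, we have $2r\leq d+1$.

(4) As in (3), $B_i(x_j)\to0$ for $j\neq i$, so eventually $|g_i|\geq\sigma_i/(3L_{ij})$. By Lemma \ref{lem:local}(3) with $p=4$, for all signs $a,b$,
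\begin{equation*}
|\ip{e_i^a}{e_j^b}|\leq\frac{2\min(\sigma_i,\sigma_j)^2}{L_{ij}^2}
=o\Big(\frac{\sigma_i\sigma_j}{L_{ij}^2}\Big)=o(|g_i||g_j|).
\end{equation*}
The middle step uses the separation of $\sigma_i$ and $\sigma_j$. Also $\ip{e_i^+}{g_i}/|g_i|=|g_i|/2\to0$. Hence the Gram matrix of the $2r$ unit vectors $e_i^+$, $g_i/|g_i|$ tends to the identity, and $2r\leq d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r\geq1$ be the largest integer such that, for every $t$, some $G_p(X)$ with $X\subset\R^d$ contains $K_r(t)$. It exists by Theorem \ref{thm:upper}. Retaining $n$ vertices of such a $K_r(n)$, divided as equally as possible among the parts, gives the lower bound on $E_d(n,\alpha)$.

For some fixed $t$, no $G_p(X)$ contains $K_{r+1}(t)$. The theorem of \cite{ErS} states that a graph on $n$ vertices without $K_{r+1}(t)$ has at most $(1-1/r+o(1))n^2/2$ edges. This is the upper bound.

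The stated values and bounds for $r$ follow from Theorems \ref{thm:lower}, \ref{thm:cube} and \ref{thm:upper}. The constructions have strict edges, so they can be perturbed to have distinct distances. Theorem \ref{thm:upper} applies to $H_p$. These two facts give the final assertion of the theorem.

It remains to check that $\omega_m(p)=2^m$ for $p$ slightly below $2$. Lemma \ref{lem:clique} gives $\omega_m(p)\geq2^m$. A sequence of $p$-cliques of size $2^m+1$ in $\R^m$, with $p\to2$, would have a subsequence contradicting Lemma \ref{lem:limit} with $w=m$.
\end{proof}

\section{Three dimensions and $\alpha=-3$}\label{sec:three}

For $d=3$ and $\alpha\leq-3$, Theorem \ref{thm:main} gives only $o(n^2)$. In fact the exponent of $n$ drops.

\begin{thm}\label{thm:three}
If $-3<\alpha<0$, then $E_3(n,\alpha)\geq\lfloor n^2/4\rfloor$. There is an absolute constant $C$ such that $E_3(n,\alpha)\leq Cn^{3/2}$ for all $n$ and all $\alpha\leq-3$.
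\end{thm}

Two points can have arbitrarily many common neighbours, so we count only common neighbours of a special kind. For each $\epsilon\in(0,1)$, fix a finite partition of the unit sphere into \emph{sectors} of diameter at most $\epsilon$. For a sector $U$, let $N_U(y)$ be the set of neighbours $x$ of $y$ in $H_4(X)$ with $(x-y)/|x-y|\in U$. A pair $\{x^-,x^+\}\subset N_U(y)$ is \emph{$U$-split at $y$} if $(x^-,x,x^+)$ is $\epsilon$-straight for some $x\in N_U(y)$.

\begin{lem}\label{lem:split}
There are absolute constants $\epsilon$ and $T$ such that, for every finite $X\subset\R^3$ and every sector $U$, each pair is $U$-split at no more than $T$ points.
\end{lem}
The proof is in Appendix \ref{app:split}.

\begin{proof}[Proof of Theorem \ref{thm:three}]
The lower bound is Theorem \ref{thm:lower}(2) with $r=2$. For the upper bound it suffices to consider $H_4(X)$. Take $\epsilon$ and $T$ from Lemma \ref{lem:split}, and $M$ from Lemma \ref{lem:select}(1). Fix $U$ and write $n_y=|N_U(y)|$.

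The graph of split pairs on $N_U(y)$ has no independent set of size $M$. By Tur\'an's theorem it has at least $n_y^2/(2M)-n_y/2$ edges. Summing over $y$ gives
\begin{equation*}
\sum_y\Big(\frac{n_y^2}{2M}-\frac{n_y}{2}\Big)\leq\frac{Tn^2}{2}.
\end{equation*}
Since $\sum_yn_y\leq n^2$, we obtain $\sum_yn_y^2\leq M(T+1)n^2$. The Cauchy--Schwarz inequality then gives $\sum_yn_y\leq\sqrt{M(T+1)}\,n^{3/2}$. Finally, sum over the sectors.
\end{proof}

We do not know the true order of $E_3(n,\alpha)$ for $\alpha\leq-3$. If the data are coloured red and blue, every closest red--blue pair is a geodesic edge for every $\alpha<0$, since any path joining the pair has a red--blue step. A bound $o(n^{4/3})$ would therefore improve the bound of \cite{EdS} for such pairs.

\section{Examples}\label{sec:ex}

\subsection{Example 1: Gabriel and Delaunay graphs}
Since $H_2$ is the Gabriel graph, Theorem \ref{thm:main}(3) contains the following statement.

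\begin{cor}
For fixed $d\geq2$, the largest number of edges in a Gabriel graph on $n$ points of $\R^d$ is $(1-1/r+o(1))n^2/2$, where $r$ is the largest integer with $r+\log_2r\leq d$.
\end{cor}

The leading term is $n^2/4$ in dimensions $3$ and $4$, $n^2/3$ in dimension $5$, and $3n^2/8$ in dimensions $6$ and $7$.

\cite{KW} also allow the Gabriel or Delaunay graph as the initial graph. For $\alpha\leq-1$ and data in general position, both contain $G_p(X)$ and hence have it as their geodesic subgraph. Parts (1)--(3) of Theorem \ref{thm:main} thus apply to these choices too.

\subsection{Example 2: $-1<\alpha<0$ in two and three dimensions}
Since $\omega_1(p)=2$ for every $p>1$, we have $E_2(n,\alpha)=(1/4+o(1))n^2$ throughout $-1<\alpha<0$.

For $d=3$ we need planar cliques. Put $\lambda=2/p\in(1,2)$. For $u,v>0$,
\begin{equation*}
(u+v)^\lambda-u^\lambda-v^\lambda
=c_\lambda\int_0^\infty(1-e^{-su})(1-e^{-sv})\frac{ds}{s^{1+\lambda}}
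\leq(2^\lambda-2)(uv)^{\lambda/2}.
\end{equation*}
The identity follows from $u^\lambda=c_\lambda\int_0^\infty(e^{-su}-1+su)s^{-1-\lambda}ds$, where $c_\lambda>0$. The inequality, which is known, follows from Cauchy--Schwarz. Take $u$ and $v$ to be the $p$th powers of two sides of a triangle. The cosine rule then shows that every angle $\theta$ of a $p$-clique satisfies
\begin{equation*}
(2\sin(\theta/2))^p\leq2.
\end{equation*}

A planar set not in convex position has an angle of at least $2\pi/3$. Using the angle sum in the convex case, five planar points always give an angle of at least $3\pi/5$, and six give one of at least $2\pi/3$. Put
\begin{equation*}
p_5=\frac{\log2}{\log((1+\sqrt5)/2)}\approx1.440,\qquad
p_6=\frac{\log2}{\log\sqrt3}\approx1.262.
\end{equation*}
The square is a $p$-clique for $p\leq2$, and the regular pentagon is one for $p\leq p_5$. Therefore $r(3,\alpha)=4$ for $p_5<p<2$, and $r(3,\alpha)=5$ for $p_6<p<p_5$. As $\alpha$ decreases from $1-p_6$, the limiting maximum proportion of edges in $\R^3$ takes the values $4/5$, $3/4$, $1/2$ and $0$. The changes occur at $1-p_5$, $-1$ and $-3$.

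\subsection{Example 3: random samples}
Independent sampling alone does not improve the lower bounds. Take a construction from Section \ref{sec:lower} with $t=n^3$. Replace its points by disjoint balls of equal radius, so small that any choice of one point from each ball retains all crossing edges. Draw $n$ independent points uniformly from their union. With probability at least $1-1/n$ they lie in different balls, and then all pairs in different parts are edges. The expected number of edges is at least $(1-1/r-1/n)\binom n2$. The density here depends on $n$, so there is no conflict with the $O(n\log n)$ bounds for a fixed regular density.

\section{Conclusion}

The geodesic graph of each data set without ties becomes a tree, but the convergence is far from uniform. In dimension at least four, no fixed $\alpha$ guarantees a subquadratic graph. In dimension three the guarantee begins exactly at $\alpha=-3$, and in dimension two exactly at $\alpha=-1$. In every dimension, decreasing $\alpha$ below $-3$ leaves the limiting maximum edge density unchanged.

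Two matters remain open. For $-1<\alpha<0$ we have not determined $r$ when the bounds in Theorem \ref{thm:main}(4) differ, and we have evaluated $\omega_{d-1}$ only in the cases given above. For $d=3$ and $\alpha\leq-3$, a gap remains between the linear lower bound supplied by a spanning tree and our bound $O(n^{3/2})$.

\appendix

\section{Proofs of Lemmas \ref{lem:select} and \ref{lem:triples}}\label{app:select}

\begin{proof}[Proof of Lemma \ref{lem:select}]
(1) Partition the unit sphere into $J$ sets of diameter at most $\epsilon$. Label each point by the collection of those sets that contain a direction from it to another point. Among more than $2^J$ points, two points $x^-$ and $x$ have the same label. The set containing the direction from $x^-$ to $x$ therefore also contains the direction from $x$ to some $x^+$. The triple $(x^-,x,x^+)$ is $\epsilon$-straight.

(2) Tile $\R^d$ by cubes of diameter $\epsilon\ell$. If some cube contains $t$ points, we are done. Otherwise, the number of points in any ball of radius $\ell/\epsilon$ is bounded in terms of $d$, $t$ and $\epsilon$. For large $M$, greedy selection then gives $t$ points at mutual distances at least $\ell/\epsilon$.
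\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:triples}]
Fix $\epsilon\in(0,1)$, and start with a $K_r(t)$ whose parts $C_1,\ldots,C_r$ are sufficiently large. For $i<j$, colour the edges from $C_i$ to $C_j$ by their directions, using a fixed fine partition of the sphere. The bipartite Ramsey theorem, applied to each pair in turn, gives subsets of any prescribed size between which each of these colourings is constant. We continue to call them $C_i$. If the partition is fine enough, Lemma \ref{lem:local}(1) gives
\begin{equation*}
\mathrm{diam}(C_i)\leq\epsilon\ell_{ij}\quad(j\neq i),\qquad
\mbox{where }\ell_{ij}=\mathrm{dist}(C_i,C_j).
\end{equation*}
Keep these numbers $\ell_{ij}$ fixed. Every distance between $C_i$ and $C_j$ lies in $[\ell_{ij},(1+2\epsilon)\ell_{ij}]$.

Now choose the triples in order. In $C_i$, apply Lemma \ref{lem:select}(2) successively with $\ell$ equal to each $\ell_{jl}$ and to each of $\sigma_1,\ldots,\sigma_{i-1}$. Then apply Lemma \ref{lem:select}(1) to the remaining points, and label the triple so that $s_i^+\geq s_i^-$. For each scale $\ell$ used, either $\sigma_i\leq2\epsilon\ell$ or $\sigma_i\geq\ell/\epsilon$. The initial size $t$ required depends only on $d,p,r$ and $\epsilon$. Letting $\epsilon\to0$ gives the sequence.
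\end{proof}

\section{Proof of Lemma \ref{lem:limit}}\label{app:limit}

We use induction on $r$, the case $r=1$ being trivial. Write $W_i=\mathrm{span}\{\nu_{ij}:j\neq i\}$. Translate and rescale the sets so that $x_1=0$ and the diameter is one. Pass to a subsequence on which $x_i\to y_i$ for all $i$.

The set $Y$ of distinct limits is a $q$-clique with at least two points. Let $V$ be the span of its differences, and let $v=\dim V$. Then $|Y|\leq\omega_v(q)$. For each $i$, the space $V$ is spanned by the non-zero vectors $y_l-y_i$, and these are multiples of $\nu_{il}$. Hence $V\subseteq W_i$.

Fix $y\in Y$ and put $I=\{i:y_i=y\}$. For distinct $i,j\in I$ and $l\notin I$, Lemma \ref{lem:local}(2) gives $\nu_{ij}\perp y_l-y$. Thus $\nu_{ij}$ lies in $W_i\cap V^\perp$, a space of dimension at most $w-v$. Since $|I|<r$, induction gives $|I|\leq\omega_{w-v}(q)$. By Lemma \ref{lem:clique}(3),
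\begin{equation*}
r\leq\omega_v(q)\,\omega_{w-v}(q)\leq\omega_w(q).
\end{equation*}
\qed

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

Suppose that the lemma fails. Then, for each $\epsilon$ in a sequence tending to zero, there are data sets with a sector $U$ and a pair $\{x^-,x^+\}$ that is $U$-split at arbitrarily many points. Apply to these points Lemma \ref{lem:select}(2), with $\ell=|x^+-x^-|$, and then Lemma \ref{lem:select}(1). This gives an $\epsilon$-straight triple $(y^-,y,y^+)$. Choose $x\in N_U(y)$ such that $(x^-,x,x^+)$ is $\epsilon$-straight.

Use the notation \eqref{eq:triple} for the $x$ triple, and the same notation with bars for the $y$ triple. Then $g,\bar g\to0$. Also $\sigma=(1+o(1))\ell$, so $\sigma$ and $\bar\sigma$ are separated. The seven pairs
\begin{equation*}
xy,\qquad x^ay,\qquad x^ay^b\qquad(a,b\in\{-,+\})
\end{equation*}
are edges of $H_4$ with directions in $U$. Rescale so that $|x-y|=1$. By Lemma \ref{lem:local}(1), all seven lengths tend to one and $\sigma,\bar\sigma\to0$.

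We first show that the triples bend towards each other. Applying \eqref{eq:sphere} to the edges $xy,x^ay$ and to the edges $x^ay,x^ay^b$ gives
\begin{equation}\label{eq:bend}
\ip{e^a}{y-x}=(\tfrac12+o(1))s^a,\qquad
\ip{\bar e^b}{x^a-y}=(\tfrac12+o(1))\bar s^b.
\end{equation}
Put
\begin{equation*}
z=\frac{s^-x^++s^+x^-}{\sigma}=x+\frac{s^-s^+}{\sigma}\,g,\qquad \nu=y-z.
\end{equation*}
Then $|\nu|\to1$ and $0\leq\ip{e^a}{z-x}\leq s^a|g|^2/2=o(s^a)$. Since $z$ is a convex combination of $x^-$ and $x^+$, \eqref{eq:bend} yields
\begin{equation}\label{eq:nu}
\ip{e^a}{\nu}=(\tfrac12+o(1))s^a,\qquad
\ip{\bar e^b}{\nu}=-(\tfrac12+o(1))\bar s^b.
\end{equation}
Summing over the signs, we eventually have
\begin{equation}\label{eq:signs}
\ip{g}{\nu}>0,\qquad\ip{\bar g}{\nu}<0,\qquad
|g|\geq\sigma/3,\qquad|\bar g|\geq\bar\sigma/3.
\end{equation}

Next apply \eqref{eq:mono} to the edges $xy$ and $x^ay^b$. By separation and \eqref{eq:signs},
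\begin{equation*}
\ip{e^a}{\bar e^b}\geq-2\min(\sigma,\bar\sigma)^2=-o(|g||\bar g|).
\end{equation*}
These four inner products sum to $\ip{g}{\bar g}\leq|g||\bar g|$. Consequently
\begin{equation}\label{eq:four}
|\ip{e^a}{\bar e^b}|=O(|g||\bar g|),\qquad
\ip{g}{\bar g}\geq-o(|g||\bar g|).
\end{equation}

Pass to a subsequence on which $e^+$, $\bar e^+$, $g/|g|$, $\bar g/|\bar g|$ and $\nu$ converge to unit vectors $u$, $\bar u$, $h$, $\bar h$ and $\nu_0$. By \eqref{eq:four},
\begin{equation*}
u\perp\bar u,\qquad h\perp\bar u,\qquad\bar h\perp u,\qquad\ip{h}{\bar h}\geq0.
\end{equation*}
The identity $\ip{e^+}{g}=|g|^2/2$ and its counterpart for $\bar g$ give $h\perp u$ and $\bar h\perp\bar u$. By \eqref{eq:nu}, $\nu_0$ is also orthogonal to $u$ and $\bar u$.

In $\R^3$, the three vectors $h,\bar h,\nu_0$ must therefore lie on one line. The signs in \eqref{eq:signs} force $h=\nu_0$ and $\bar h=-\nu_0$. This gives $\ip{h}{\bar h}=-1$, a contradiction. \qed

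\end{document}
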